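\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathcal W}
\newcommand{\V}{\mathcal V}
\newcommand{\Lg}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}

\title{Path Consistency Learning in Stochastic MDPs:\\ A Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Path consistency learning (PCL) aims to solve off-policy reinforcement learning by minimizing one fixed loss. With stochastic transitions this loss is biased. Fitted value iteration avoids the bias by minimizing a sequence of about $H=1/(1-\gamma)$ losses, each built from the solution of the previous one. We determine how many such \emph{rounds} are needed. If the data cover the target policy with coefficient $C\le H$, the answer at constant accuracy is $\sqrt{CH}$, up to logarithmic factors. We first derive \emph{accelerated sparse PCL}, which solves Tsallis entropy-regularized and unregularized MDPs to normalized accuracy $\epsilon$ with $O(\sqrt{CH}/\epsilon^{3/2})$ convex regressions on single transitions. It allows arbitrary stochastic dynamics and convex function classes without Bellman completeness, and its sample size is linear in $H$. We then prove that every method that minimizes bounded losses to inverse-polynomial precision needs $\widetilde\Omega(\sqrt{CH})$ rounds on some MDP, whatever losses and auxiliary functions it uses. Even with entire trajectories, $\widetilde\Omega((CH)^{1/3})$ rounds are necessary.
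\end{abstract}

\section{Introduction}

In off-policy reinforcement learning (RL), a good policy must be learned from data that another policy has generated. It would be convenient to do this as in supervised learning, by writing down one loss and minimizing it. Path consistency learning (PCL) pursues this goal for entropy-regularized Markov decision processes (MDPs) \citep{pcl}. \citet{spcl} extended it to the Tsallis-regularized, or \emph{sparse}, MDPs of \citet{lee}. They showed that a policy satisfying their sparse consistency equation is near-optimal, and proposed to minimize the squared violation of this equation on sampled paths. They noted that such an algorithm needs no separation of time scales between actor and critic. Exact consistency equations for general regularizers were later given by \citet{geist}.

When transitions are random, the squared violation contains a variance term that moves its minimizer. This is the \emph{double sampling} problem \citep{baird,duan}. There are three main responses to it: {\bf 1)} freeze a target and refit repeatedly, as in fitted value iteration, which takes order $H\log(1/\epsilon)$ regressions \citep{munos}; {\bf 2)} pass to a saddle-point problem \citep{antos,sbeed,algae,zhan,ozdaglar}, which is handed to a solver or treated by many gradient steps \citep{gabbianelli,hong}; and {\bf 3)} change the loss, using pairs of samples \citep{feng} or smoothness of the dynamics \citep{zhu}. This leaves a basic question open. If one loss is not enough, how many are? We know of no guarantee with $o(H)$ minimizations on single transitions in general stochastic MDPs. First-order methods built on the Bellman operator cannot give one, since they cannot beat value iteration in the worst case \citep{goyal}.

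In this paper, we show that the answer is $\widetilde\Theta(\sqrt{CH})$, where $C$ measures how well the data cover one target policy. For the upper bound, we use the PCL loss to measure the \emph{distance} between successive value functions. Values are of order $H$, so this loss could be of order $H^2$. We prove that it is only of order $H$ for the value function that determines the quality of the output, and this saves a factor $\sqrt H$. For the lower bound, we construct exponentially many MDPs, each of which refines the previous one and calls for a different policy. No bounded loss can improve noticeably at every refinement.

Several ingredients come from earlier work. The Lagrangian is that of the linear program of \citet{manne}. Testing it against the value of the learned policy appears in \citet{cheng}, and pairing value realizability with one density ratio appears in \citet{jiang}. Our iteration is an instance of the method of \citet{cp}, which \citet{jacobs} ran in a Sobolev metric for problems on grids. \citet{ollivier} and \citet{liu} related temporal-difference policy evaluation to the Dirichlet norm. Our bound on the PCL loss is a version of the total variance bound \citep{azar} for weights that are only approximately an occupancy. The pigeonhole step of the lower bound is an energy increment argument, as in regularity lemmas \citep{tao}.

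\section{Entropy Regularized MDPs and Off-Policy Data}

An MDP has a measurable state space $\X$, a finite action space $\A$, a reward $r$, a transition kernel $P$, an initial distribution $P_0$ and a discount factor $\gamma$. We write $H=1/(1-\gamma)$. In the sparse MDP, a policy $\mu$ also earns the bonus $h(\mu(\cdot|x))$ at state $x$, where $h(p)=\frac\alpha2(1-\|p\|_2^2)$. After rescaling, we may assume $r\in[0,\frac12]$ and $\alpha\in[0,1]$. The case $\alpha=0$ is the unregularized problem. The value and the normalized return of $\mu$ are
\[
V^\mu(x)=\E\Big[\sum_{t\ge0}\gamma^t\big(r(x_t,a_t)+h(\mu(\cdot|x_t))\big)\,\Big|\,x_0=x\Big]\in[0,H],\qquad
J(\mu)=\tfrac1H\,\E_{P_0}V^\mu\in[0,1].
\]
Its \emph{occupancy} is the distribution $\nu^\mu=(1-\gamma)\sum_t\gamma^t\,\mathrm{Law}(x_t,a_t)$, with $x_0\sim P_0$.

The data come from a known behavior policy $b$ with occupancy $\nu=\nu^b$. A \emph{transition sample} is a tuple $(x_0,x,a,x')$ with $(x,a)\sim\nu$, $x'\sim P(\cdot|x,a)$ and an independent $x_0\sim P_0$. Unless stated otherwise, $\E$ and $\|\cdot\|$ denote the expectation and the $L^2$ norm under this law. A \emph{$d$-step sample} follows $b$ from $(x,a)$ for $d$ transitions instead of one.

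We wish to compete with a policy $\mu^\circ$, for example the optimal one, whose density ratio $w^\circ=d\nu^{\mu^\circ}/d\nu$ satisfies
\begin{equation}\label{eq:cover}
\|w^\circ\|^2\le C,\qquad w^\circ\le B .
\end{equation}
We call such a policy \emph{$(C,B)$-covered}. Since $\E w^\circ=1$, we may assume $1\le C\le B$, and the condition $w^\circ\le C$ implies that $\mu^\circ$ is $(C,C)$-covered. No other policy needs to be covered.

\section{Path Consistency Learning in Stochastic MDPs}

For $V:\X\to\mathbb R$, define
\[
DV=\gamma V(x')-V(x),\qquad \Delta_V=r(x,a)+DV .
\]
The one-step sparse consistency equation of \citet{spcl} is
\begin{equation}\label{eq:cons}
\E[\Delta_V\mid x,a]+\tfrac\alpha2-\alpha\mu(a|x)+\lambda(a|x)-\Lambda(x)=0,
\end{equation}
where $\lambda\ge0$, $\lambda\mu=0$ and $-\frac\alpha2\le\Lambda\le0$. Sparse PCL drops the conditional expectation and minimizes the mean square of what remains. This adds $\gamma^2\E\,\mathrm{Var}(V(x')\mid x,a)$ to the mean squared violation of \eqref{eq:cons}. The result is an upper bound on that violation, but its minimizer need not satisfy \eqref{eq:cons}. The following definition lets us ask whether a different loss, or a short sequence of losses, can do better.

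\begin{definition}\label{def:learner}
Let $K\ge1$ and $\delta\in(0,1)$. A \emph{$(K,\delta)$-learner} knows $\X,\A,r,P_0,\gamma,\alpha$ and $b$, but not $P$. In round $k=1,\dots,K$, it uses the earlier answers to choose a nonempty set $\Theta_k$ and a loss $\ell_k(\theta,\xi)\in[0,1]$, where $\theta\in\Theta_k$ and $\xi$ is a sample. It receives an arbitrary answer $\theta_k\in\Theta_k$ with
\[
\E_\xi\,\ell_k(\theta_k,\xi)\le\inf_{\theta\in\Theta_k}\E_\xi\,\ell_k(\theta,\xi)+\delta .
\]
It then outputs a policy $\hat\mu$. The learner is \emph{$\epsilon$-accurate for $(C,B)$} if, on every instance with the given $\gamma$ and $\alpha$, all valid answer sequences give $J(\hat\mu)\ge J(\mu^\circ)-\epsilon$ for every $(C,B)$-covered $\mu^\circ$. A randomized learner must satisfy this, on every instance, with probability at least $2/3$ over its seed.
\end{definition}

The parameter $\theta$ may contain policies, values, multipliers or models, and computation between rounds is free. Soft and sparse PCL use one round. Fitted value iteration uses one round per target update.

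\section{Consistency between Values \& Occupancies}\label{sec:cons}

We represent a policy by a bounded weight function $w:\X\times\A\to[0,\infty)$, through
\[
m_w(x)=\sum_ab(a|x)w(x,a),\qquad \mu_w(a|x)=\frac{b(a|x)w(x,a)}{m_w(x)},\qquad G_w(x)=m_w(x)\,h(\mu_w(\cdot|x)),
\]
with $G_w(x)=0$ if $m_w(x)=0$. As the perspective of a concave function, $G_w$ is concave in $w$. Define
\[
\Lg(w,V)=\E\big[w\,\Delta_V+G_w(x)+(1-\gamma)V(x_0)\big].
\]
This function is concave in $w$ and affine in $V$. It satisfies
\begin{equation}\label{eq:ident}
\Lg(d\nu^\mu/d\nu,\,V)=J(\mu)\ \text{ for all bounded }V,\qquad\quad
\Lg(w,V^{\mu_w})=J(\mu_w)\ \text{ for all }w>0 .
\end{equation}
In the first identity, the terms containing $V$ telescope along trajectories of $\mu$. The second is the Bellman equation of $\mu_w$ multiplied by $m_w(x)$.

By \eqref{eq:ident}, if $\Lg(w,f)$ is large for every test function $f$, then $\mu_w$ is a good policy. Our first theorem shows that much less is needed. The test may fail by an amount proportional to $\|Df\|^2/H$, where $\|Df\|^2$ is the quadratic part of the PCL loss. For a general $f$ with values in $[0,H]$, this allowance is of order $H$, far larger than any return. The proofs for this section and the next are in Appendix~\ref{app:upper}.

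\begin{theorem}\label{thm:energy}
Let $\eta\in(0,\frac19]$, $\kappa=\eta^2/(64H)$ and $J^\circ\in[0,1]$. Given a bounded $w\ge0$, let $\mu=\mu_{(1-\eta)w+\eta}$ and $U^\mu=3H-(V^\mu)^2/H$. Suppose that
\begin{equation}\label{eq:weak}
\Lg(w,f)+4\kappa\|Df\|^2\ge J^\circ-7\eta\qquad\text{for } f\in\{V^\mu,U^\mu\}.
\end{equation}
Then $\|DV^\mu\|^2\le12H/\eta$ and $J(\mu)\ge J^\circ-9\eta$.
\end{theorem}

The test against $U^\mu$ bounds the fluctuations of $V^\mu$ under the learned weights. Adding the constant $\eta$ to the weights transfers this bound to the data distribution. The test against $V^\mu$ then bounds the return.

\section{Accelerated Sparse PCL}\label{sec:alg}

Let $\W$ be a convex class of functions $\X\times\A\to[0,B]$, and let $\V$ be a convex class of functions $\X\to[0,3H]$. Let $\hat\E$ denote the average over $n$ independent transition samples, which are reused in all rounds. We write $n=\infty$ for the case $\hat\E=\E$. Given $\epsilon\in(0,1)$, set
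\[
\eta=\frac\epsilon9,\qquad\kappa=\frac{\eta^2}{64H},\qquad K_0=\Big\lceil\sqrt{32CH/\eta^3}\Big\rceil,\qquad\beta=\frac1{2\kappa K_0}.
\]
Start from $w_0=0$ and $V_0=V_{-1}=0$, and write $\Delta_k=\Delta_{V_k}$. For $k=0,\dots,K_0-1$, perform the actor and critic regressions
\begin{align}
w_{k+1}&\approx\arg\min_{w\in\W}\ \hat\E\Big[\tfrac1{2\beta}\big(2\Delta_k-\Delta_{k-1}-\beta(w-w_k)\big)^2-G_w(x)\Big],\label{eq:actor}\\
V_{k+1}&\approx\arg\min_{V\in\V}\ \hat\E\Big[\tfrac1{2\beta}\big(\Delta_V-\Delta_k+\beta w_{k+1}\big)^2+\kappa(DV)^2+(1-\gamma)V(x_0)\Big].\label{eq:critic}
\end{align}
Each is solved to additive error $\zeta=\eta^2/(16Q)$, where $Q=\beta B^2/2+18H^2/\beta$. The output is $\hat\mu=\mu_{(1-\eta)\bar w+\eta}$, where $\bar w$ is the average of $w_1,\dots,w_{K_0}$.

Both regressions are convex and use one next state per sample. As in PCL, the critic is optimized through both $V(x)$ and $V(x')$, so information can travel many steps in one round. The actor step is tied to sparse consistency. Take $n=\infty$ and an unrestricted $\W$, and consider a fixed point at a state where $m_w>0$ and the bound $B$ is inactive. For actions in the support of $b$, the optimality condition of \eqref{eq:actor} is then exactly \eqref{eq:cons}, with $\mu=\mu_w$ and $\Lambda=-\frac\alpha2\|\mu(\cdot|x)\|_2^2$. The iterates can be sparse, although the final mixing restores the support of $b$.

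\begin{theorem}\label{thm:upper}
Let $\mu^\circ$ be $(C,B)$-covered with $w^\circ\in\W$. Suppose that $V^\mu,U^\mu\in\V$ for every policy $\mu=\mu_{(1-\eta)w+\eta}$ with $w\in\W$. Accelerated sparse PCL uses $2K_0=O(\sqrt{CH}/\epsilon^{3/2})$ regressions, and for $n=\infty$ it guarantees
\[
J(\hat\mu)\ge J(\mu^\circ)-\epsilon .
\]
The same guarantee holds with probability at least $1-p$ if $n\ge c_0B^2H\epsilon^{-3}\log(5\mathcal N/p)$. Here $c_0$ is a universal constant, and $\mathcal N$ is the size of a sup-norm net of $\W\times\V$ at scale $\epsilon/(c_0BH)$.
\end{theorem}

The classes need not be closed under any Bellman operator, and the dynamics need not mix or be reversible. At fixed $\epsilon$, the sample size is linear in $H$ apart from the covering number. Linear dependence is already necessary in tabular MDPs \citep{azar}. For $n=\infty$, the proof uses only that $h$ is concave with values in $[0,\frac12]$, so it also applies to a suitably scaled Shannon entropy.

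\section{The Number of Rounds that Every Learner Needs}\label{sec:lower}

We now show that no choice of losses improves the dependence on $C$ and $H$. We allow the learner more than the algorithm uses: the argument $\xi$ of each loss may be a batch of $n_{\rm b}$ independent multi-step samples. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ such that the following hold for all $H\ge3$, $C\ge80$, $\alpha\in[0,1]$ and $d,n_{\rm b}\ge1$, even if only finite MDPs are considered.

{\bf (a)} If $\xi$ is a batch of $d$-step samples, every $(K,\delta)$-learner that is $\frac1{50}$-accurate for $(C,C)$ has
\[
K\ge\frac{c\,\min\{\sqrt{CH/d},\ H/d\}}{\log^4H\,\log(8/\delta)} .
\]

{\bf (b)} If $\xi$ is a batch of entire trajectories of the uniformly random policy, every $(K,\delta)$-learner that is $\frac1{50}$-accurate for $(C,\max\{C,H^2\})$ has
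\[
K\ge\frac{c\,\min\{(CH)^{1/3},\ H\}}{\log^4H\,\log^2(8n_{\rm b}/\delta)} .
\]
\end{theorem}

Together, the two bounds give the square-root law.

\begin{corollary}
Let $80\le C\le H$ and $\delta=H^{-c'}$, where $c'$ is any sufficiently large constant. With transition samples, the least $K$ for which some $(K,\delta)$-learner is $\frac1{50}$-accurate for $(C,C)$ is $\sqrt{CH}$, up to factors polylogarithmic in $H$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}(a) with $d=1$. For the upper bound, apply Theorem~\ref{thm:upper} with $n=\infty$ and $B=C$, and let $\W$ and $\V$ contain all measurable functions with the stated ranges. The assumptions on the classes then hold for every covered policy. The losses \eqref{eq:actor} and \eqref{eq:critic}, as well as $1/\zeta$, are bounded by polynomials in $H$. After the losses are rescaled to $[0,1]$, precision $H^{-c'}$ therefore suffices.
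\end{proof}

Setting $K=1$ in Theorem~\ref{thm:lower} addresses the original aim of PCL.

\begin{corollary}
A single bounded loss on $d$-step paths can be $\frac1{50}$-accurate for $(80,80)$ only if it is minimized to precision $\delta\le8\exp(-c\sqrt{H/d}/\log^4H)$, for $d\le H$. A single bounded loss on entire trajectories can be $\frac1{50}$-accurate for $(80,\max\{80,H^2\})$ only if $\delta\le8\exp(-\sqrt c\,H^{1/6}/\log^2H)$.
\end{corollary}

The hard MDPs have states with exponentially many coordinates. Theorem~\ref{thm:lower} thus concerns guarantees that are uniform over state spaces, such as the one above. It does not apply to exact minimization, to a precision that shrinks with $\log|\X|$, or to a learner that is given a small class of candidate solutions.

\section{Conclusions}

We studied how many losses must be minimized to learn off-policy in a stochastic MDP. At polynomial precision one loss is not enough, even with entire trajectories. On the other hand, when coverage is good, far fewer than the $H$ rounds of fitted value iteration are needed. With single transitions and constant accuracy the right number is $\widetilde\Theta(\sqrt{CH})$, and it is attained by using the PCL loss as a proximal term.

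Three questions remain open: {\bf 1)} the optimal dependence on $\epsilon$, since our bound improves on $H$ only when $C/\epsilon^3\ll H$; {\bf 2)} whether long rollouts reduce the number of rounds as far as Theorem~\ref{thm:lower} permits; and {\bf 3)} how the algorithm performs with neural networks, which we have not tested.

\appendix

\section{Proofs of Sections~\ref{sec:cons} and~\ref{sec:alg}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:energy}]
Write $\tilde w=(1-\eta)w+\eta$, $V=V^\mu$, $U=U^\mu$ and $\mathcal E=\E[\tilde w\,(DV)^2]$. Since $\tilde w\ge\eta$, we have $\|DV\|^2\le\mathcal E/\eta$. By \eqref{eq:ident}, $\Lg(1,f)=J(b)\ge0$. Concavity and \eqref{eq:weak} then give
\begin{equation}\label{eq:mixed}
\Lg(\tilde w,f)\ge(1-\eta)J^\circ-7\eta-4\kappa\|Df\|^2,\qquad f\in\{V,U\}.
\end{equation}

Fix $x$, and let $\E_x$ denote expectation over $a\sim\mu(\cdot|x)$ and $x'\sim P(\cdot|x,a)$. The Bellman equation reads $\E_x[\gamma V(x')]=V(x)-\bar r(x)$, where $\bar r(x)\in[0,1]$ is the expected reward plus the bonus. Hence
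\[
\E_x(DV)^2=\gamma^2\E_xV(x')^2-V(x)^2+2\bar r(x)V(x)\le\E_xD(V^2)+2H .
\]
Multiplying by $m_{\tilde w}(x)$ and averaging over $x$ gives $\mathcal E\le\E[\tilde w\,D(V^2)]+2H\,\E\tilde w$. We also have $DU=-3-D(V^2)/H$, $(1-\gamma)U\le3$ and $\E[\tilde wr+G_{\tilde w}]\le\E\tilde w$. Therefore
\begin{equation}\label{eq:U}
\Lg(\tilde w,U)\le\E\tilde w+3-3\E\tilde w-\big(\mathcal E/H-2\E\tilde w\big)=3-\mathcal E/H .
\end{equation}

Next, $D(V^2)=(\gamma V(x')+V(x))\,DV+\gamma(1-\gamma)V(x')^2$. Thus $|DU|\le2|DV|+4$ and $\|DU\|^2\le8\mathcal E/\eta+32$. Combining \eqref{eq:U} with \eqref{eq:mixed} for $f=U$, and using $4\kappa=\eta^2/(16H)$, we obtain
\[
\frac{\mathcal E}H\le3+7\eta+\frac{\eta\,\mathcal E}{2H}+\frac{2\eta^2}H\le6+\frac{\mathcal E}{2H}.
\]
So $\mathcal E\le12H$ and $\|DV\|^2\le12H/\eta$. In particular $4\kappa\|DV\|^2\le\eta$. Finally, \eqref{eq:ident} and \eqref{eq:mixed} for $f=V$ give $J(\mu)=\Lg(\tilde w,V)\ge J^\circ-9\eta$.
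\end{proof}

Let $\hat\Lg$, $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ be defined with $\hat\E$ in place of $\E$. Put $\hat\Lg_\kappa(w,V)=\hat\Lg(w,V)+\kappa\|DV\|_n^2$, and let $\bar V$ be the average of $V_1,\dots,V_{K_0}$. The next lemma is the estimate of \citet{cp} in our metric, with inexact steps.

\begin{lemma}\label{lem:gap}
For all $w\in\W$ and $V\in\V$,
\[
\hat\Lg_\kappa(w,\bar V)-\hat\Lg_\kappa(\bar w,V)\le\frac{\|w\|_n^2}{4\kappa K_0^2}+\kappa\|DV\|_n^2+\eta .
\]
\end{lemma}

\begin{proof}
Let $F$ be $\sigma$-strongly convex on a convex set with respect to a Hilbert seminorm, and suppose that $\frac\sigma2\|u-u'\|^2\le Q$ on this set. If $u'$ minimizes $F$ to within $\zeta$, then for every $u$ and $t\in(0,1]$,
\[
F(u')-\zeta\le F(u'+t(u-u'))\le(1-t)F(u')+tF(u)-\tfrac\sigma2t(1-t)\|u-u'\|^2 .
\]
Taking $t=\sqrt{\zeta/Q}$, for which $\zeta/t+tQ=\eta/2$, gives
\begin{equation}\label{eq:three}
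F(u')+\tfrac\sigma2\|u-u'\|^2\le F(u)+\eta/2 .
\end{equation}
This applies to \eqref{eq:actor} with $\sigma=\beta$ and the seminorm $\|w\|_n$. It applies to \eqref{eq:critic} with $\sigma=1/\beta$ and the seminorm $\|DV\|_n$.

Write $y=DV$, $y_k=DV_k$ and $e_k=y_k-y_{k-1}$. Expanding the squares in the two losses, \eqref{eq:three} becomes
\begin{align*}
\hat\Lg_\kappa(w,V_{k+1})-\hat\Lg_\kappa(w_{k+1},V_{k+1})&\le\langle w-w_{k+1},e_{k+1}-e_k\rangle_n+\tfrac\eta2\\
&\quad+\tfrac\beta2\big(\|w-w_k\|_n^2-\|w-w_{k+1}\|_n^2-\|w_{k+1}-w_k\|_n^2\big),\\
\hat\Lg_\kappa(w_{k+1},V_{k+1})-\hat\Lg_\kappa(w_{k+1},V)&\le\tfrac1{2\beta}\big(\|y-y_k\|_n^2-\|y-y_{k+1}\|_n^2-\|e_{k+1}\|_n^2\big)+\tfrac\eta2 .
\end{align*}
The inner product equals
\[
\langle w-w_{k+1},e_{k+1}\rangle_n-\langle w-w_k,e_k\rangle_n+\langle w_{k+1}-w_k,e_k\rangle_n,
\]
and its last term is at most $\frac\beta2\|w_{k+1}-w_k\|_n^2+\frac1{2\beta}\|e_k\|_n^2$. Adding the two inequalities yields
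\[
\hat\Lg_\kappa(w,V_{k+1})-\hat\Lg_\kappa(w_{k+1},V)\le\Phi_k-\Phi_{k+1}+\eta,\qquad
\Phi_k=\tfrac1{2\beta}\big(\|\beta(w-w_k)-e_k\|_n^2+\|y-y_k\|_n^2\big)\ge0 .
\]
Average over $k$ and apply Jensen's inequality in each argument. The claim follows from $\Phi_0=\frac\beta2\|w\|_n^2+\frac1{2\beta}\|y\|_n^2$ and $\beta=1/(2\kappa K_0)$.
\end{proof}

\begin{lemma}\label{lem:conc}
With the sample size of Theorem~\ref{thm:upper}, the following hold with probability at least $1-p$: $\|w^\circ\|_n^2\le2C$, and for all $(w,V)\in\W\times\V$,
\[
\max\Big\{\big|\hat\Lg(w,V)-\Lg(w,V)\big|,\ \kappa\big|\|DV\|_n^2-\|DV\|^2\big|\Big\}\le\eta+\tfrac\kappa2\|DV\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\iota=\log(5\mathcal N/p)$, and fix a point $(w,V)$ of the net. Let $Z$ be either the integrand of $\Lg(w,V)$ or $\kappa(DV)^2$. In both cases $|Z|\le4B+B|DV|$. Hence $|Z|\le7BH$ and $\E Z^2\le32B^2(1+\|DV\|^2)$. By Bernstein's inequality, with probability at least $1-2e^{-\iota}$,
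\[
|\hat\E Z-\E Z|\le8B\sqrt{\frac{(1+\|DV\|^2)\iota}n}+\frac{10BH\iota}n\le\frac\kappa2\|DV\|^2+\frac\kappa2+\frac{32B^2\iota}{\kappa n}+\frac{10BH\iota}n .
\]
For large $c_0$, the last three terms sum to at most $\eta/2$. Take a union bound over the net and the two choices of $Z$.

The derivative of $G_w(x)$ in $w(x,a)$ is $\frac\alpha2b(a|x)(1-2\mu_w(a|x)+\|\mu_w(\cdot|x)\|_2^2)$, which lies in $[0,b(a|x)]$. Moving $(w,V)$ by $\rho$ in sup-norm therefore changes $Z$ and $\kappa\|DV\|^2$ by $O(BH\rho)$. At $\rho=\epsilon/(c_0BH)$, passing from the net to the whole class costs at most $\eta/2$. Finally, $(w^\circ)^2\le B^2$ has mean at most $C$, and $C\ge1$. The multiplicative Chernoff bound gives $\|w^\circ\|_n^2\le2C$ with probability at least $1-e^{-\iota}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume the conclusions of Lemma~\ref{lem:conc}, which are trivial for $n=\infty$. With \eqref{eq:ident}, they give $\hat\Lg_\kappa(w^\circ,\bar V)\ge J(\mu^\circ)-2\eta$. The choice of $K_0$ gives $\|w^\circ\|_n^2/(4\kappa K_0^2)\le\eta$. By Lemma~\ref{lem:gap}, every $V\in\V$ satisfies
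\[
J(\mu^\circ)-4\eta\le\hat\Lg(\bar w,V)+2\kappa\|DV\|_n^2\le\Lg(\bar w,V)+4\kappa\|DV\|^2+3\eta .
\]
Since $\bar w\in\W$, both $V^{\hat\mu}$ and $U^{\hat\mu}$ belong to $\V$. Thus \eqref{eq:weak} holds for $\bar w$, and Theorem~\ref{thm:energy} gives $J(\hat\mu)\ge J(\mu^\circ)-9\eta$.
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

We first build a short Markov chain whose output copies the \emph{last} coordinate of its input, however many coordinates are retained. We then compose such chains into a long sequence of MDPs whose data distributions form a martingale. Finally, we show that few rounds cannot separate all consecutive members of the sequence.

\subsection{A Chain that Copies its Last Coordinate}

Let $\Gamma_1,\dots,\Gamma_L$ be couplings of a product distribution on $F$ coordinates with itself. For $t\le F$, the \emph{chain at resolution $t$} is the Markov chain on the first $t$ coordinates defined as follows. Restrict both sides of $\Gamma_j$ to their first $t$ coordinates, and take the conditional law of the second side given the first as the $j$th kernel.

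\begin{lemma}\label{lem:gauss}
Let $F\ge2$, $s\in(0,1)$, $\omega=10F/s$ and $L=\lceil3s^{-1}\log^2\omega\rceil$. There are jointly Gaussian couplings $\Gamma_1,\dots,\Gamma_L$ of $N(0,I_F)$ with itself such that, for every $t\le F$, the chain $X^0,\dots,X^L$ at resolution $t$ satisfies
\[
X^L_1=X^0_t+\langle v,X^0\rangle+\varepsilon .
\]
Here $v$ is a fixed vector with $\|v\|_1\le s$, and $\varepsilon$ is a centered Gaussian of variance at most $2s$, independent of $X^0$.
\end{lemma}

\begin{proof}
Say that a centered Gaussian process has \emph{rate} $a$ if its covariance at lag $\tau\ge0$ is $e^{-a\tau}$. Let $a'>a>0$, and let $W$ be white noise on $\mathbb R$. Define
\[
Z'_t=\int_{-\infty}^t\!\sqrt{2a'}\,e^{-a'(t-u)}dW_u,\qquad Y_t=\int_t^\infty\!\sqrt{2a}\,e^{-a(u-t)}dW_u,\qquad Z_t=\varrho Z'_t+\bar\varrho\,Y_t,
\]
where $\varrho=2\sqrt{aa'}/(a+a')$ and $\bar\varrho=(a'-a)/(a+a')$, so that $\varrho^2+\bar\varrho^2=1$. The processes $Z'$ and $Y$ have rates $a'$ and $a$. For $\tau\ge0$, direct integration gives $\E Z'_0Y_\tau=0$ and $\E Y_0Z'_\tau=(\varrho/\bar\varrho)(e^{-a\tau}-e^{-a'\tau})$. Therefore
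\[
\E Z_0Z_\tau=\varrho^2e^{-a'\tau}+\bar\varrho^2e^{-a\tau}+\varrho^2(e^{-a\tau}-e^{-a'\tau})=e^{-a\tau}.
\]
We have coupled a process $Z'$ of rate $a'$ to a process $Z$ of rate $a$ so that $Z_t-\varrho Z'_t$ is independent of $(Z'_u)_{u\le t}$ for every $t$.

Take rates $a_j=\omega e^{-j\vartheta}$ with $\vartheta=3\log\omega/L$, so that $a_0=\omega$ and $a_L=\omega^{-2}$. Consecutive rates give $\varrho=1/\cosh(\vartheta/2)\ge e^{-\vartheta^2/8}$. Hence $1-\varrho^L\le L\vartheta^2/8\le s/2$. Represent a process $Z^j$ of rate $a_j$ at times $1,\dots,F$ by its innovations $X^j\sim N(0,I_F)$:
\[
Z^j_1=X^j_1,\qquad Z^j_t=e^{-a_j}Z^j_{t-1}+\sqrt{1-e^{-2a_j}}\,X^j_t .
\]
The vectors $X^j_{\le t}$ and $Z^j_{\le t}$ determine each other linearly. Let $\Gamma_j$ be the law of $(X^{j-1},X^j)$ under the coupling above.

The chain at resolution $t$ is jointly Gaussian, and it satisfies $\E[Z^j_t\mid X^{j-1}]=\varrho Z^{j-1}_t$. Consequently
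\[
\E[X^L_1\mid X^0]-X^0_t=(\varrho^L-1)X^0_t+\varrho^L(Z^0_t-X^0_t)+\E[Z^L_1-Z^L_t\mid X^0]=:\langle v,X^0\rangle .
\]
The last two terms have $L^2$ norms at most $\sqrt2e^{-\omega}$ and $\sqrt{2a_LF}$. Since $X^0$ is standard Gaussian, these also bound the Euclidean norms of their coefficient vectors. Thus
\[
\|v\|_1\le s/2+\sqrt F\big(\sqrt2/\omega+\sqrt{2F}/\omega\big)\le s .
\]
The residual $\varepsilon=X^L_1-\E[X^L_1\mid X^0]$ is independent of $X^0$. Its variance is at most $1-(1+v_t)^2\le2s$.
\end{proof}

Let $M$ be a multiple of $q$. The \emph{label} of $u\in\Z_M=\{0,\dots,M-1\}$ is $\lfloor qu/M\rfloor$. We divide $\Z_M$ into three \emph{classes}: \emph{top} (label $0$), \emph{second} (label $1$) and \emph{bad} (all other labels). The top and second classes are called \emph{good}.

\begin{lemma}\label{lem:copy}
Let $F\ge q\ge40$. There are a multiple $M$ of $q$ and couplings $\Gamma_1,\dots,\Gamma_L$ of the uniform distribution on $\Z_M^F$ with itself, with $L=O(\log^2q\,\log^2F)$, that have the following property. Start the chain at any resolution $t$ from independent coordinates, each uniform on an arbitrary class. If input coordinate $t$ is top, then output coordinate $1$ is good with probability at least $1-2/q$. If input coordinate $t$ is bad, this probability is at most $4/q$.
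\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:gauss} with $s=1/(2000\log^2q)$. Let $\bar\Phi$ be the standard Gaussian tail function, and give $X\in\mathbb R$ the label $\lfloor q\bar\Phi(X)\rfloor$. The Gaussian density at $\tau\ge0$ is at most $(\tau+1)\bar\Phi(\tau)$. The intervals with labels $1$ and $2$ each have mass $1/q$. They lie in $[0,\sqrt{2\log q}]$, and $\bar\Phi\le3/q$ on them. Each therefore has length at least $\ell=1/(7\sqrt{\log q})$.

Every input coordinate has density at most $q$ with respect to $N(0,1)$, so $\E e^{|X^0_i|}\le3q$. By convexity, $\E e^{|\langle v,X^0\rangle|/s}\le3q$. Thus $|\langle v,X^0\rangle|\le s\log(6q^2)<\ell/2$, except with probability $1/(2q)$. Likewise $|\varepsilon|\le2\sqrt{s\log(4q)}<\ell/2$, except with probability $1/(2q)$. So $|X^L_1-X^0_t|<\ell$ with probability at least $1-1/q$. On this event a top input gives a good output, and a bad input can give a good output only if its label is $2$. For the Gaussian chain, the two probabilities in the statement are therefore at least $1-1/q$ and at most $1/(q-2)+1/q\le3/q$.

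Now replace each coordinate $X$ by $\lfloor M\bar\Phi(X)\rfloor$ in every coupling, with $M=2^kq$. This replaces each transition operator $\mathsf T$ at resolution $t$ by $\Pi_M\mathsf T\Pi_M$, where $\Pi_M$ is conditional expectation given the grid cell. As $k\to\infty$, $\Pi_M$ converges strongly to the identity in $L^2$. Finite products of contractions preserve strong convergence. Hence each of the finitely many probabilities under consideration converges to its Gaussian value, and a large $k$ suffices.
\end{proof}

\subsection{The MDPs}

Fix integers $S,g\ge1$, $q=40S$ and $F\ge q$, and take $M,L,\Gamma_j$ from Lemma~\ref{lem:copy}. Put $N=F^S$ and $T=S(Lg+1)$, and assume that
\begin{equation}\label{eq:short}
T+1\le H/50 .
\end{equation}
We define MDPs $\M_1,\dots,\M_N$ that differ only in their transitions.

\paragraph{States.} There are two absorbing states: a \emph{goal} with reward $\frac12$, and a \emph{sink}. All other rewards are zero. The remaining states have the form $(j,i,y)$. Here $j\in\{0,\dots,T\}$ is a position, $i\in\{1,\dots,I\}$ is a copy index, and $y$ is a vector over $\Z_M$. The integer $I$ is chosen below. Each pair $(j,i)$ has a hidden \emph{pad} $z_{j,i}$, and the \emph{coordinates} of the state are the entries of $y-z_{j,i}$. The pads are drawn independently and uniformly, and are shared by all the $\M_t$.

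Positions $1,\dots,T$ form $S$ stages of $Lg+1$ positions each. A state in stage $\sigma$ has $F^{S-\sigma+1}$ coordinates, divided into consecutive \emph{blocks} of size $F$. Its $k$th coordinate has \emph{rank} $(k-1)F^{\sigma-1}+1$. Thus coordinate $k$ of stage $\sigma+1$ has the same rank as the first coordinate of block $k$ of stage $\sigma$. Position $0$ has $N$ coordinates, with ranks $1,\dots,N$.

In $\M_t$, a coordinate is \emph{live} if its rank is at most $t$. The last live coordinate, and the block containing it, are called \emph{current}. The current coordinate of stage $\sigma$ has index $\lceil t/F^{\sigma-1}\rceil$. So the index of the current block of stage $\sigma$ equals that of the current coordinate of stage $\sigma+1$.

\paragraph{Transitions.} An action is a number $a\in\Z_q$ together with a choice to continue or to quit. Quitting leads to the sink. Continuing advances the position by one, and draws the new copy index and all new coordinates that are not live uniformly and independently. The live coordinates move as follows, with independent randomness for different coordinates or blocks.
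\begin{itemize}
\item \emph{From position $0$.} Add $a$ modulo $q$ to the label of each coordinate. Then redraw the coordinate uniformly from the class of the resulting label.
\item \emph{Inside a stage.} The $(jg)$th transition is \emph{active}, for $j=1,\dots,L$. In it, each block with $t'\ge1$ live coordinates moves by the kernel of $\Gamma_j$ at resolution $t'$. The other transitions keep the live coordinates fixed.
\item \emph{Between stages.} Take the class of the first coordinate of block $k$, and exchange top with second if $a$ is odd. Draw coordinate $k$ of the next stage uniformly from the resulting class.
\item \emph{From position $T$.} Move to the goal if the first coordinate is good, and to the sink otherwise.
\end{itemize}
For each fixed action, every transition between positions maps the uniform distribution to the uniform distribution. Moreover, $\M_t$ depends only on the pad entries of rank at most $t$.

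The distribution $P_0$ gives mass $\frac12$ to position $0$, mass $\frac1{4T}$ to each other position, and mass $\frac18$ to each absorbing state. Within a position it is uniform. In part (a), the behavior policy is uniform over the continuing actions. In part (b), it is uniform over all actions. In both parts it is uniform over all actions at the absorbing states.

\paragraph{Comparator.} The policy $\mu^\circ_t$ never quits. At position $0$, it chooses the $a$ that makes coordinate $t$ top. Between stages, if the first coordinate of the current block is good, it chooses $a$ uniformly among the numbers whose parity makes the next current coordinate top. In all other cases it acts like the behavior policy of part (a).

\begin{lemma}\label{lem:cover}
In $\M_t$, the density ratio of $\mu_t^\circ$ satisfies $w^\circ\le2q$ in part (a). In part (b), it satisfies $w^\circ\le16qT$ and $\|w^\circ\|^2\le8+16q(T+1)^2/H$.
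\end{lemma}

\begin{proof}
Fix the starting position. We claim that whenever $\mu^\circ_t$ enters a stage, the coordinates other than the current one are jointly uniform and independent of it. This follows by induction from three facts: blocks evolve independently, the entering action depends only on the current coordinate or block, and each fixed action preserves the uniform law.

On entry, the current coordinate is uniform within its class, and each class has measure at least $1/q$. The state therefore has density at most $q$ with respect to the uniform law. Transitions inside a stage preserve this bound. The action has density at most $2$ with respect to the uniform law on continuing actions, except at position $0$. There it has density $q$, while the state has density $1$. So at every position the state-action density is at most $2q$.

In part (a), both policies give each position the same occupancy, and the behavior is uniform within it. In part (b), the comparator gives each position occupancy at most $1/H$. From time $0$ alone, the behavior gives its continuing pairs occupancy at least $1/(8TH)$, spread uniformly. This yields the ratio $16qT$. At the absorbing states the ratio is at most $8$ in both parts. The last claim follows from $\|w^\circ\|^2=\E_{\nu^{\mu_t^\circ}}[w^\circ]$.
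\end{proof}

\begin{lemma}\label{lem:conflict}
For all pads, all $t<N$ and every policy $\mu$, there is $t'\in\{t,t+1\}$ such that $J(\mu)<J(\mu^\circ_{t'})-\frac1{50}$ in $\M_{t'}$.
\end{lemma}

\begin{proof}
Let $p(\mu)$ be the probability of ending in the goal. Whenever a stage is entered, the live coordinates are, given the past, independent and uniform on classes. Lemma~\ref{lem:copy} thus applies to the current block. For the comparator, it gives
\[
p(\mu^\circ_{t'})\ge\tfrac18+\tfrac12(1-2S/q)=\tfrac18+0.475 .
\]
Inside a stage, actions have no effect other than quitting. Hence, once a stage is entered with a bad current coordinate, any policy reaches the goal with probability at most $4S/q=0.1$. From a uniform start at a position $j\ge1$, any policy reaches it with probability at most $2/q+0.1\le0.15$.

At position $0$, the labels of coordinates $t$ and $t+1$ are independent and uniform. One action can make both good only if they differ by $0$ or $\pm1$ modulo $q$, which has probability $3/q$. So for some $t'\in\{t,t+1\}$, the policy $\mu$ makes coordinate $t'$ good with probability at most $\frac12+\frac3{2q}\le0.54$. In $\M_{t'}$,
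\[
p(\mu)\le\tfrac18+\tfrac12(0.54+0.1)+\tfrac14(0.15)\le p(\mu^\circ_{t'})-0.11 .
\]
Let $h^*\le\frac12$ be the bonus of the uniform distribution, which is the largest possible bonus. Then $J(\mu)\le h^*+p(\mu)/2$. The comparator is absorbed by time $T+1$ and is uniform afterwards. By \eqref{eq:short},
\[
J(\mu^\circ_{t'})\ge\gamma^{T+1}\big(h^*+p(\mu^\circ_{t'})/2\big)\ge h^*+p(\mu^\circ_{t'})/2-0.02 .
\]
The two returns differ by at least $0.035$.
\end{proof}

Set $g=d$ in part (a), and $g=\lceil\log_2(8n_{\rm b}/\delta)\rceil$ in part (b). Let $E$ be the event that no path in the batch contains two active transitions, and no two non-absorbing states in the batch share a pair $(j,i)$. The first condition always holds in part (a). In part (b), it fails with probability at most $n_{\rm b}2^{-g}\le\delta/8$. For large $I$, the second fails with probability at most $\delta/8$.

Let $\mathsf Q_t$ be the law of the batch in $\M_t$ conditioned on $E$. It is within $\delta/4$ of the true law in total variation. Let $\mathcal F_t$ be generated by the pad entries of rank at most $t$.

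\begin{lemma}\label{lem:mart}
$\mathsf Q_t$ is $\mathcal F_t$-measurable, and $\E[\mathsf Q_{t+1}\mid\mathcal F_t]=\mathsf Q_t$.
\end{lemma}

\begin{proof}
Measurability holds by construction. Define the \emph{skeleton} of a batch by replacing each vector $y$ with the coordinates of rank at most $t$. We claim that, given $E$, the skeleton has the same law in $\M_t$ and $\M_{t+1}$.

The behavior policy ignores $y$. So the positions, copy indices and actions evolve independently of the coordinates, with the same law in both MDPs, and they determine $E$. Condition on them. Under the behavior policy, the state at each position is uniform. In particular, continuing from position $T$ leads to the goal with probability $2/q$ in both MDPs. This proves the claim for paths that start in an absorbing state.

Any other path starts with uniform coordinates. A transition that is not active generates each live coordinate independently from one coordinate of the same rank, and it preserves the uniform law. Such transitions act on the skeleton in the same way in both MDPs. Until the active transition of the path, if there is one, they also keep any coordinate of rank $t+1$ uniform and independent of the skeleton so far. At the active transition, the two MDPs differ in at most one block, which uses resolution $t'+1$ in place of $t'$. Averaging over the additional uniform input and discarding the additional output turns the kernel at resolution $t'+1$ into the kernel at resolution $t'$, because both come from the same coupling. The path has no second active transition, so the claim follows.

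In $\M_t$, the entries of the observed vectors $y$ with rank greater than $t$ are uniform and independent, given the skeleton. In $\M_{t+1}$, this holds for ranks greater than $t+1$. On $E$, each entry of rank $t+1$ is shifted by its own pad entry. Averaging over those pad entries makes these entries uniform and independent as well.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix the seed of a $(K,\delta)$-learner, and let $\rho=\delta/8$. For a sequence $\theta=(\theta_1,\dots,\theta_K)$ of possible answers, define
\[
\ell(\theta,\xi)=\sum_{k=1}^K\rho^{k-1}\ell_k(\theta_k,\xi)\in[0,2],\qquad\psi(\mathsf Q)=\inf_\theta\E_{\mathsf Q}\,\ell(\theta,\xi),
\]
where $\Theta_k$ and $\ell_k$ are the learner's choices after the answers $\theta_1,\dots,\theta_{k-1}$.

Suppose that $\E_{\mathsf Q_t}\ell(\theta,\xi)\le\psi(\mathsf Q_t)+2\rho^K$. Compare $\theta$ with a sequence that agrees with it before round $k$, has any $\theta_k'$ in round $k$, and continues arbitrarily. The later rounds have total weight at most $2\rho^k$, so
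\[
\E_{\mathsf Q_t}\big[\ell_k(\theta_k,\xi)-\ell_k(\theta'_k,\xi)\big]\le\rho^{1-k}(2\rho^K+2\rho^k)\le\delta/2 .
\]
Passing from $\mathsf Q_t$ to the true law adds at most $\delta/2$. Hence $\theta$ is a valid answer sequence in $\M_t$.

For each $t$, choose an $\mathcal F_t$-measurable $\theta^t$ with $\E_{\mathsf Q_t}\ell(\theta^t,\xi)\le\psi(\mathsf Q_t)+1/N$. Taking expectations over the pads, Lemma~\ref{lem:mart} gives
\[
\E\big[\E_{\mathsf Q_{t+1}}\ell(\theta^t,\xi)-\psi(\mathsf Q_{t+1})\big]\le\E\psi(\mathsf Q_t)-\E\psi(\mathsf Q_{t+1})+1/N .
\]
The quantity in brackets is nonnegative. For $t$ uniform in $\{1,\dots,N-1\}$, the right side telescopes and has average at most $3/(N-1)$.

Suppose that $N\ge16\rho^{-K}$. By Markov's inequality, with probability at least $0.9$ over $t$ and the pads, $\theta^t$ is within $2\rho^K$ of optimal for both $\mathsf Q_t$ and $\mathsf Q_{t+1}$. It is then valid in both $\M_t$ and $\M_{t+1}$. By Lemma~\ref{lem:conflict}, the resulting policy fails in one of them. Choose one of the two at random, and average over the seed. Some MDP then makes the learner fail with probability at least $0.45>1/3$.

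So if the comparators are covered, an accurate learner must have $(8/\delta)^K>F^S/16$. Since $F\ge40$, this implies
\begin{equation}\label{eq:final}
K\log(8/\delta)\ge\tfrac15\,S\log F .
\end{equation}

It remains to choose $S$ and $F\ge H$. For a small universal constant $c_1$, the condition
\begin{equation}\label{eq:budget}
S\,g\,\log^2H\,\log^2F\le c_1H
\end{equation}
implies $q\le H$, and by Lemma~\ref{lem:copy} it also implies \eqref{eq:short}. If either choice below gives $S=0$, the claimed bound is less than $1$ for small $c$, and there is nothing to prove.

For part (a), take
\[
S=\Big\lfloor\min\Big\{\frac C{80},\ \frac{c_1H}{4d\log^4H}\Big\}\Big\rfloor,\qquad f=\frac1{\log H}\sqrt{\frac{c_1H}{4Sd}}\ \ge\log H,\qquad F=\lceil e^f\rceil .
\]
Then $\log F\le2f$, so \eqref{eq:budget} holds. Lemma~\ref{lem:cover} gives $w^\circ\le80S\le C$. Moreover,
\[
S\log F\ge\frac{\sqrt{c_1SH/(4d)}}{\log H}=\Omega\Big(\frac{\min\{\sqrt{CH/d},\,H/d\}}{\log^3H}\Big),
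\]
and \eqref{eq:final} proves the claim.

For part (b), take $F=\lceil H\rceil$ and $S=\lfloor c_2\min\{(CH)^{1/3},H\}/(g\log^4H)\rfloor$, with $c_2$ a small constant. Then \eqref{eq:budget} holds and $T+1=O(Sg\log^4H)$. Lemma~\ref{lem:cover} gives $w^\circ\le16qT\le H^2$ and
\[
\|w^\circ\|^2\le8+O\big(S^3g^2\log^8H/H\big)\le C .
\]
Since $g=O(\log(8n_{\rm b}/\delta))$, the claim again follows from \eqref{eq:final}. \qed

\end{document}
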